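# Newton Nonholonomic Source Seeking in the Far Field

Claude

*Autonomous unpublished manuscript*

**Abstract—** The Newton source seeker of Todorovski and Krstić inverts the measured curvature of the map with a Riccati filter, and is known to converge on a paraboloid. Far from a physical source this curvature has the wrong sign on average, and a filter held in place escapes in finite time. We show that the unmodified seeker converges nevertheless. For all gains, it is semiglobally practically stable on every map with a single nondegenerate peak, compact superlevel sets and positively curved level curves. One point of negative curvature destroys this property. We then find the far-field motion of the average system. In a circular power-law tail, the vehicle locks onto a logarithmic spiral with an explicit rate, and its arrival time is logarithmic in the initial distance. In regular tails steeper than every power, with homothetic level curves, its progress per turn is proportional to their centro-affine length. In particular, in the tail of a Gaussian it gains asymptotically the same number of standard deviations per turn for every covariance.

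## I. Introduction

We determine how the Newton source seeker of [1] behaves far from the source, where physical signals are not concave. Newton's method itself fails there: on the field $r^{-m}$, the Newton flow is $\dot r=r/(m+1)$, which leads away from the source. The nonholonomic seeker, as we prove, approaches the source exponentially fast.

*Background:* Source seeking by forward velocity tuning originates in [2] and was analyzed by Lie brackets in [3]. Todorovski and Krstić [1] added the Riccati filter of Newton-based extremum seeking (ES) [4] and obtained a Hessian-independent local rate. Their motivation comes from acoustic and electromagnetic signals, while their theorem concerns the map $F^*-\frac12H|x-x^*|^2$ with scalar $H$.

The nonlocal results for Newton-based ES that we know of assume a convex cost [5], [6], [7], and the recent result [8] is local. McNamee, Nili Ahmadabadi and Krstić [7] point out the obstacle: the reciprocal of the Riccati state obeys a linear equation, and curvature of the wrong sign drives it through zero. Quasi-convex costs [9], nonquadratic radial fields [10] and anisotropic quadratic fields [11] have been treated with schemes that do not invert a Hessian.

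*Contribution:* We leave the algorithm of [1] unchanged and allow arbitrary positive gains. For maps with one nondegenerate peak and compact superlevel sets, we prove the following.

1. Semiglobal practical stability holds if the level curves have positive curvature, and fails if their curvature is negative somewhere (Theorem 1). The sign of the Hessian away from the peak plays no further role.
2. In a circular tail of type $r^{-m}$, the average motion approaches a logarithmic spiral. We find its rate and the leading term of the arrival time, which is an upper bound for all initial headings and is exact for most of them (Theorem 2). This time is of order $\ln r_0$, whereas the gradient seeker needs at least $r_0^{m+2+o(1)}$.
3. In regular steeper tails with homothetic level curves, the average progress per turn is a linear invariant of those curves (Theorem 3). Thus one scalar filter compensates, in the far field, for an arbitrary linear distortion of the map.

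*Organization:* Section II recalls practical stability, and Section III states the problem. Section IV treats stability and Section V the far field. Section VI evaluates the formulas on two fields. The propositions are proved in the Appendix.

*Notation:* We write $e(\theta)=[\cos\theta,\sin\theta]^\top$, and $e$ alone denotes the heading vector. For a function $U$ on $\mathbb R^2$, we set $U_e=e^\top\nabla U$ and $U_{ee}=e^\top\nabla^2U\,e$. Also $s^+=\max(s,0)$, and $c_1,c_2,\dots$ are positive constants local to each proof.

## II. Preliminaries: Practical Stability

**Definition 1.** The origin of $\dot\xi=f_\omega(t,\xi)$ is semiglobally practically uniformly asymptotically stable (**sGPUAS**) if the following holds. For all bounded neighborhoods $\mathcal B,\mathcal V$ of the origin, there are a neighborhood $\mathcal Q$, a bounded set $\mathcal W$ and numbers $t_1,\omega^*>0$ such that, for all $\omega>\omega^*$ and all $t_0$:

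1. solutions starting in $\mathcal V$ remain in $\mathcal W$;
2. solutions starting in $\mathcal Q$ remain in $\mathcal B$;
3. solutions starting in $\mathcal V$ lie in $\mathcal B$ for $t\ge t_0+t_1$.

**Lemma 1** (Moreau and Aeyels [12]). *Let $f_\omega$ and $\bar f$ be continuous, and locally Lipschitz in $\xi$ uniformly in $t$. Suppose that, for every $T$, the solutions of $\dot\xi=f_\omega$ converge as $\omega\to\infty$ to those of $\dot\xi=\bar f$ on $[t_0,t_0+T]$, uniformly in time, in $t_0$ and over compact sets of initial states. If the origin is globally uniformly asymptotically stable (GUAS) for $\bar f$, then it is sGPUAS for $f_\omega$.*

## III. Unicycle Source Seeking Problem

The unicycle under the feedback of [1] obeys

$$
\begin{aligned}
\dot x&=\big[c\,d\,(F(x)-\nu)\sin\omega t+\tilde\alpha\cos\omega t\big]e(\theta),\qquad \dot\theta=\omega_0,\\
\dot d&=\omega_d\,d\Big(1-d\,\frac{8\omega^2}{\tilde\alpha^2}(F(x)-\nu)\cos2\omega t\Big),\\
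\dot\nu&=h(F(x)-\nu),
\end{aligned}\tag{1}
$$

where $c=\omega^{1-p}$, $\tilde\alpha=\alpha\omega^p$, $p\in(\frac12,1)$ and $\alpha,\omega_0,\omega_d,h>0$. We always take $d(0)=d_0>0$ and put

$$a=\alpha/2,\qquad b=\omega_d/a,\qquad q=1/d.$$

**Assumption 1** (Single peak). $F\in C^3(\mathbb R^2)$ has exactly one critical point $x^*$, the matrix $H=-\nabla^2F(x^*)$ is positive definite, and every superlevel set $\{x:F(x)\ge F(x_1)\}$, $x_1\in\mathbb R^2$, is compact. We write $F^*=F(x^*)$.

**Assumption 2** (Positively curved level curves). $v^\top\nabla^2F(x)v<0$ whenever $v\ne0$ and $v^\top\nabla F(x)=0$.

For a distance-dependent map $F=f(r)$, with $r=|x-x^*|$, the tangential second derivative is $f'(r)/r$. Assumption 2 then follows from Assumption 1.

**Proposition 1.** *Let $F\in C^3$ and consider, on $\{q>0\}$, the average system*

$$
\dot x=\frac aqF_e\,e,\qquad \dot q=-\omega_d(q+F_{ee}),\qquad \dot\nu=h(F-\nu),\qquad\dot\theta=\omega_0.\tag{2}
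$$

*Take a compact set of initial states whose solutions of (2) exist on $[0,T]$. As $\omega\to\infty$, the corresponding solutions of (1) exist for a time $T$ and converge to those of (2), uniformly in time, in the initial state and in the initial time.*

The proof is in the Appendix. Along (2) we have $\dot F=aF_e^2/q\ge0$, so superlevel sets are invariant as long as $q>0$.

The difficulty is to keep $q$ positive. If $x$ were frozen, $q$ would approach a periodic function with mean $-\frac12\operatorname{tr}\nabla^2F(x)$. This number is negative for $r^{-m}$, $m>0$, and in exponential and Gaussian tails. The gain $d$ would then escape in finite time.

## IV. Newton-based Seeking without Concavity

### A. A filter with positive input

Suppose that $F=\phi(U)$ in some region, where $U>0$ and $g=-\phi'(U)>0$. With $g'=dg/dU$, define

$$
w=\frac q{ag},\qquad Q=qg^b,\qquad \mu=-\frac{2Ug'}g,\qquad M=\Big(1+\frac1b\Big)\mu .
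$$

Then $\dot x=-U_e\,e/w$ and $\dot g=-g'U_e^2/w$. Hence

$$-F_{ee}=gU_{ee}+g'U_e^2=gU_{ee}-w\dot g,$$

and substitution in (2) gives

$$
\dot Q=\omega_d\big(g^{1+b}U_{ee}-Q\big),\tag{3}
$$

$$
\dot w=b\Big(U_{ee}-M\frac{U_e^2}{2U}\Big)-\omega_dw.\tag{4}
$$

The term $g'U_e^2$, which is responsible for the wrong sign, is absent from (3). When $U$ is convex, the motion of the vehicle turns the Riccati filter into a low-pass filter of a nonnegative signal.

If $\mu\ge0$ and $U_{ee}\le\Lambda$ along a solution, (4) yields

$$
w(t)\le\bar w:=\frac{1+\Lambda}a\quad\text{for}\quad t\ge t_w:=\frac1{\omega_d}\ln\Big(2+\frac1{d_0g_0}\Big),\tag{5}
$$

where $g_0$ is the initial value of $g$. The *warm-up time* $t_w$ is the time that $d$ needs to grow to the scale of a weak signal.

**Proposition 2.** *Let Assumption 1 hold. Suppose that $F=\phi(U)$ on a superlevel set $\mathcal D$, where $U\in C^2$, $U(x^*)=0$ and $I\le\nabla^2U\le\Lambda I$. Suppose that $g$ is positive, bounded, $C^1$ and nonincreasing for $U>0$. Then every solution of (2) with $x_0\in\mathcal D\setminus\{x^*\}$ exists for all $t\ge0$ and satisfies*

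$$
t\le t_w+C\big(1+L+\sqrt{LA}\big),\qquad L=\frac12\ln\frac{U(x_0)}{U(x(t))},\quad A=\ln\frac{g(t)}{g_0},\tag{6}
$$

*where $C$ depends only on $a,\omega_0,\omega_d,\Lambda$.*

The proof is in the Appendix. For distance-dependent maps with $-f'(r)/r$ nonincreasing, one may take $U=r^2/2$. Then $L=\ln(r_0/r)$, and one constant $C$ serves for all such maps.

### B. Analysis

Let $q^*(\theta)>0$ be the periodic solution of $\dot q=\omega_d(e^\top He-q)$. If $H$ is a multiple of the identity, $q^*$ is that multiple.

**Theorem 1** (Newton seeking on nonconcave maps). *Let Assumption 1 hold, and write (1) in the coordinates*

$$\xi=\big(x-x^*,\ \ln(d\,q^*(\theta)),\ \nu-F^*\big)\in\mathbb R^4 .$$

*(i) Under Assumption 2, the origin is GUAS for (2) and sGPUAS for (1).*

*(ii) Suppose that $v^\top\nabla F(\bar x)=0$ and $v^\top\nabla^2F(\bar x)v>0$ for some $\bar x$ and $v$. Then $d$ escapes in finite time along some solution of (2), and the origin is not sGPUAS for (1).*

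*Proof.* Steps 1 and 2 prove (i), and Step 3 proves (ii).

**Step 1.** *Convexification.* We use the classical exponential transformation [13]. Fix a superlevel set $\mathcal D$. By Assumption 2 and compactness, $N\nabla F\nabla F^\top-\nabla^2F$ is positive definite on $\mathcal D$ for large $N$. Put $U=N_1(\exp(N(F^*-F))-1)$. Then

$$\nabla^2U=N(N_1+U)\big(N\nabla F\nabla F^\top-\nabla^2F\big),\qquad g=\frac1{N(N_1+U)}.$$

For large $N_1$, Proposition 2 applies on $\mathcal D$.

**Step 2.** *Stability.* Since $A$ is bounded, (6) shows that $x\to x^*$ exponentially. The superlevel sets are invariant and shrink to $x^*$. The errors $q-q^*$ and $\nu-F^*$ are outputs of stable linear filters whose inputs are $O(|x-x^*|)$.

The origin of (2) is therefore stable and globally attractive. The system for $\xi$ is periodic in time, so the origin is GUAS. Proposition 1 and Lemma 1 complete the proof of (i).

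**Step 3.** *Escape.* Note that $\bar x\neq x^*$. Choose $\bar\theta$ with $e(\bar\theta)$ parallel to $v$. In a neighborhood of $(\bar x,\bar\theta)$ we have $F_{ee}\ge c_1$ and $\omega_0|\nabla F|\le c_2$, and so

$$\dot q\le-\omega_dc_1,\qquad \Big|\frac d{dt}F_e-\frac aqF_{ee}F_e\Big|\le c_2 .$$

Take $N>c_2/(ac_1)$ and consider the cone $|F_e|\le Nq$. On its two faces, $\frac d{dt}(|F_e|-Nq)>0$. Inside it, $|\dot x|\le aN$.

Start at $x=\bar x$ with a small $q=q_0$. Let $\theta_0$ range over the closed interval around $\bar\theta$ on which $|F_e|\le Nq_0$. This interval has length $O(q_0)$. A solution can stay in the cone for a time of at most $q_0/(\omega_dc_1)$, which is too short for it to leave the neighborhood.

The headings whose solutions first exit through one face, and those whose solutions first exit through the other, form disjoint relatively open sets. Each contains an endpoint of the interval. By connectedness, some heading belongs to neither. Its solution ends with $q\to0$ in finite time.

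By Proposition 1, the supremum of $d$ along the corresponding solution of (1) tends to infinity with $\omega$. This violates item 1 of Definition 1. ∎

## V. Motion in the Far Field

### A. Equations in the tail

Let $\mathcal K$ be a convex body with the origin in its interior and a smooth boundary of positive curvature. Let $\rho=\inf\{s>0:x-x^*\in s\mathcal K\}$, and suppose that $F=f(\rho)$ for large $\rho$. In this section we take $U=\rho^2/2$, so that

$$g=-\frac{f'(\rho)}\rho,\qquad \mu(\rho)=1-\frac{\rho f''(\rho)}{f'(\rho)},\qquad M(\rho)=\Big(1+\frac a{\omega_d}\Big)\mu(\rho).$$

The warm-up time $t_w$ refers to this $g$.

Parametrize $\partial\mathcal K$ as $\gamma(\vartheta)$, with tangent $e(\vartheta)$ and outer normal $n=e(\vartheta-\pi/2)$. Let $P=n^\top\gamma>0$ be the support function and $R=P+P''>0$ the radius of curvature. Then $\gamma=Pn+P'e(\vartheta)$ and $\gamma'=Re(\vartheta)$. Write $x-x^*=\rho\gamma(\vartheta)$ and

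$$\psi=\theta-\vartheta,\qquad S=\frac{\sin\psi}P,\qquad Z=\cos\psi+P'S.$$

Thus $\psi$ is the angle between the heading and the level curve.

Since $e(\theta)=-S\gamma+Ze(\vartheta)$, we have $\rho_e=-S$ and $\vartheta_e=Z/(\rho R)$. It follows that $U_e=-\rho S$ and $U_{ee}=S^2+Z^2/(PR)$. By (4),

$$
\frac{\dot\rho}\rho=-\frac{S^2}w,\qquad \dot\vartheta=\frac{SZ}{Rw},\qquad \dot w=b\Big(\frac{Z^2}{PR}-(M-1)S^2\Big)-\omega_dw,\tag{7}
$$

and $\dot\psi=\omega_0-\dot\vartheta$. These equations are $\pi$-periodic in $\psi$. As $\rho$ is nonincreasing, a solution that is far away at time $t$ has been far away on all of $[0,t]$. As $U_{ee}$ is bounded, (5) applies whenever $\mu\ge0$ in the tail.

### B. Power-law tails

**Theorem 2** (Logarithmic spiral). *Let Assumptions 1 and 2 hold. Let $F=f(r)$ for large $r=|x-x^*|$, with $\mu(r)\to m+2$ for some $m\ge0$. Put $M_\infty=(m+2)(1+a/\omega_d)$, and let $\lambda$ be the positive root of*

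$$
(M_\infty-1)\lambda^2+a\lambda=\omega_0^2.\tag{8}
$$

*(i) For every $\varepsilon>0$ there are $r_\varepsilon,t_\varepsilon$ such that every solution of (2) satisfies*

$$\Big|\frac{\dot r}r+\lambda\Big|\le\varepsilon,\qquad|\dot\vartheta-\omega_0|\le\varepsilon$$

*whenever $t\ge t_w+t_\varepsilon$ and $r(t)\ge r_\varepsilon$.*

*(ii) Fix $d_0>0$ and $x_1\ne x^*$. Let $T$ be the time at which the solution of (2) starting at distance $r_0$ reaches the level $F(x_1)$. As $r_0\to\infty$,*

$$
\frac T{\ln r_0}\to\frac{m+2}{\omega_d}+\frac1\lambda\tag{9}
$$

*in measure with respect to the initial heading. The supremum of $T/\ln r_0$ over all headings has the same limit.*

The hypothesis on $\mu$ holds for $f=r^{-m}$ and $f=(1+r^2)^{-m/2}$ with $m>0$, and for $f=-\ln r$ with $m=0$.

*Proof.* The argument has five steps.

**Step 1.** *Reduction to a cylinder.* Here $P=R=1$. Put

$$s(\psi)=\frac{\sin\psi\cos\psi}{\omega_0},\qquad B_1=\frac{bM_\infty}2,\qquad B_0=\frac{b(M_\infty-2)}2 .$$

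Since $M_\infty>2$, we have $B_0>0$. System (7) becomes $\dot r/r=-\sin^2\psi/w$ together with

$$
\dot\psi=\omega_0\frac{w-s}w,\qquad \dot w=B_1\cos2\psi-B_0-\omega_dw+\Delta,\tag{10}
$$

where $\Delta=b(M_\infty-M(r))\sin^2\psi$ is small for large $r$.

Let $\Delta=0$. An equilibrium has $w=s>0$, so $\psi\in(0,\pi/2)$ modulo $\pi$. Setting $\lambda=\omega_0\tan\psi$, we get $\sin^2\psi/w=\lambda$ and $1/w=\lambda+\omega_0^2/\lambda$. The equation $\dot w=0$ reads $1/w=a+M_\infty\lambda$, which is (8). Hence there is exactly one equilibrium $E$ modulo $\pi$.

Since $M_\infty>2$, (8) gives $\lambda<\omega_0$, that is, $\psi<\pi/4$. The Jacobian at $E$,

$$\begin{bmatrix}-\cos(2\psi)/w&\omega_0/w\\-2B_1\sin2\psi&-\omega_d\end{bmatrix},$$

is therefore Hurwitz.

**Step 2.** *A Lyapunov function.* Let $\beta=1/B_1$ and $\chi(w)=w^\beta(B_0+\omega_dw)$. For $\psi\in\mathbb R$ and $w>0$, define

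$$V=\frac{w^{1+\beta}}{1+\beta}-\frac{w^\beta s(\psi)}\beta+\frac1{\omega_0}\int_0^\psi\chi\big(s^+(\sigma)\big)\,d\sigma .$$

The terms containing $\cos2\psi$ cancel in the derivative along (10), leaving

$$\dot V=-D+w^\beta\Big(1-\frac sw\Big)\Delta,\qquad D=\Big(1-\frac sw\Big)\big(\chi(w)-\chi(s^+)\big).$$

As $\chi$ is increasing, $D\ge0$, with equality only if $w=s$. Moreover,

$$D\ge B_0w^\beta\,|1-s/w|\,\big|1-(s^+/w)^\beta\big| .$$

If $|1-s/w|\ge\frac12$, the last factor is bounded away from zero, so the perturbation term is at most $D/2$ for small $|\Delta|$. Otherwise it is at most $w^\beta|\Delta|$. Thus, for $w\le\bar w$ and small $|\Delta|$,

$$
\dot V\le-D/2+\bar w^\beta|\Delta|.\tag{11}
$$

**Step 3.** *Uniform capture.* By Step 1, $E$ has arbitrarily small neighborhoods $\mathcal N$ that are invariant under (10) for all sufficiently small $|\Delta|$. By (5), part (i) follows if all solutions with $0<w\le\bar w$ and sufficiently small $|\Delta|$ enter $\mathcal N$ within a common time.

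Suppose not. Then for each $j$ there is such a solution $(\psi_j,w_j)$, with $|\Delta|\le1/j$, that avoids $\mathcal N$ on $[0,j]$. Take $\psi_j(0)\in[0,\pi)$. Since $\dot\psi=\omega_0$ at $\psi=0$, we have $\psi_j\ge0$ throughout. So $V$ is bounded above initially and bounded below at all times, uniformly in $j$.

By (11), $\int_0^jD\,dt$ is bounded. Hence there are unit time intervals on which $\int D\,dt\to0$. Translate them to $[0,1]$. The functions $w_j$ are uniformly Lipschitz, so a subsequence converges uniformly to some $w_\infty\ge0$.

Suppose that $w_\infty>0$ on a closed subinterval. There, a subsequence of $(\psi_j\bmod\pi,w_j)$ converges to a solution of (10) with $\Delta=0$ and $D=0$. Then $w=s(\psi)$, so $\psi$ and $w$ are constant. The limit is $E$, a contradiction.

Suppose instead that $w_\infty\equiv0$. Choose $\psi_1\in(0,\pi/4)$ with $M_\infty\sin^2\psi_1<1$, and note that $M_\infty\cos^2\psi_1>1$. For large $j$, the circle $\mathbb R/\pi\mathbb Z$ splits into four arcs:

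- on $|\psi|\le\psi_1$, we have $\dot w\ge c_1$;
- on $|\psi-\pi/2|\le\psi_1$, we have $\dot w\le-c_1$;
- on the two remaining closed arcs, $\psi$ moves toward the first arc with speed at least $c_1/w$.

Each arc is thus occupied during at most one time interval, of length $O(\max w_j)$. These intervals cannot cover $[0,1]$. This proves (i).

**Step 4.** *Upper bound on the arrival time.* Since $d\ln g/d\ln r\to-(m+2)$,

$$t_w=\Big(\frac{m+2}{\omega_d}+o(1)\Big)\ln r_0 .$$

For $\varepsilon<\lambda$, part (i) gives $r\le r_\varepsilon$ at the time $t_w+t_\varepsilon+\ln(r_0/r_\varepsilon)/(\lambda-\varepsilon)$.

In the tail, $\nabla^2F$ has eigenvalues $-g$ and $(\mu-1)g$, so it is bounded on $\mathbb R^2$. By (2), $q$ is then bounded independently of $r_0$. Apply Proposition 2 on a fixed superlevel set containing $\{r\le r_\varepsilon\}$, with the function $U$ from the proof of Theorem 1. It bounds the remaining time independently of $r_0$ and of the heading. Letting $\varepsilon\to0$ gives the upper bound in (9) for all headings.

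**Step 5.** *Lower bound for most headings.* We must exclude a large early advance, which can occur if the vehicle points at the source when its gain becomes large.

Fix a large $N$, and note that $w_0=1/(ad_0g_0)\to\infty$. While $w\ge N$, we have $\dot w=-\omega_dw+O(1)\le-\omega_dw/2$, and so $\int dt/w=O(1/N)$. Up to the time $t_N$ at which $w=N$, each of $\ln r$, $\psi-\omega_0t$ and $\ln w+\omega_dt$ therefore changes by $O(1/N)$. In particular, $t_w-t_N$ stays bounded as $r_0\to\infty$, and

$$
\psi(t_N)=\psi(0)+\frac{\omega_0}{\omega_d}\ln\frac{w_0}N+O(1/N).\tag{12}
$$

We claim that, for $\Delta=0$, at most one point of the circle $w=N$ has a solution with finite lifetime. Such a solution has $w\to0$. As $\dot w$ is bounded, the time $\tau=\int dt/w$ tends to infinity. In this time,

$$\frac{d\psi}{d\tau}=\omega_0w-\sin\psi\cos\psi,\qquad \frac{dw}{d\tau}=w\big(b-\omega_dw-bM_\infty\sin^2\psi\big).$$

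The arc decomposition of Step 3, with $\psi_1$ arbitrarily small, shows that $\psi$ tends to $0$ or $\pi/2$ modulo $\pi$. The first limit is impossible, because $w$ increases near $(0,0)$. The point $(\pi/2,0)$ is a saddle with eigenvalues $1$ and $-b(M_\infty-1)$, and its stable manifold contains a single orbit in $w>0$. That orbit meets the circle $w=N$ at most once, since $\dot w<0$ there. This proves the claim.

Remove an open arc of length $1/N$ around the exceptional point. By (12), this discards a set of initial headings of measure $O(1/N)$. The rest of the circle is compact. By continuous dependence, its solutions keep $w$ bounded away from zero on any fixed time interval, also when $|\Delta|$ is small. For the retained headings and large $r_0$, it follows that

$$\ln r(t_w+t_\varepsilon)\ge\ln r_0-O(1),$$

with a constant depending on $N$ and $\varepsilon$. Enlarge $r_\varepsilon$ so that $f(r_\varepsilon)<F(x_1)$. Part (i) now gives

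$$T\ge t_w+\frac{\ln r_0-O(1)}{\lambda+\varepsilon}.$$

Let $r_0\to\infty$, then $N\to\infty$ and $\varepsilon\to0$. ∎

**Remark 1.** At $E$ we have $M_\infty\sin^2\psi=1-aw<1$. Hence $F_{ee}=-g(1-\mu\sin^2\psi)<0$ on the spiral. The vehicle circles the source once per turn of its heading, and in this way it probes only directions in which the map is concave.

### C. Steep tails

The *centro-affine length* of $\partial\mathcal K$ is

$$
\Omega(\mathcal K)=\oint\sqrt{\frac{\det(\gamma',\gamma'')}{\det(\gamma,\gamma')}}\,d\vartheta=\int_0^{2\pi}\sqrt{R/P}\,d\vartheta .
$$

The first expression shows that it is invariant under reparametrization and under all invertible linear maps. It equals $2\pi$ for every ellipse centered at the origin.

**Theorem 3** (Centro-affine law). *Let Assumptions 1 and 2 hold, and let $F=f(\rho)$ for large $\rho$ as in Section V-A. Suppose that $\mu(\rho)\to\infty$ and that $\rho\mu'(\rho)/\mu(\rho)$ stays bounded as $\rho\to\infty$. Put*

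$$\Phi(\rho)=\sqrt{1+\frac a{\omega_d}}\int^\rho\frac{\sqrt{\mu(s)}}s\,ds .$$

*For every $\varepsilon>0$ there is $\rho_\varepsilon$ such that every solution of (2) satisfies*

$$
|\dot\vartheta-\omega_0|\le\varepsilon,\qquad\Big|\frac d{dt}\Phi(\rho)+\omega_0\sqrt{R/P}\Big|\le\varepsilon\tag{13}
$$

*whenever $t\ge t_w+2$ and $\rho(t)\ge\rho_\varepsilon$. During each full turn of the heading in this range, $\Phi(\rho)$ decreases by $\Omega(\mathcal K)+O(\varepsilon)$.*

*Proof.* The argument has four steps.

**Step 1.** *Rescaling.* Take $\psi\in(-\pi/2,\pi/2]$ and set

$$\ell=\sqrt{\frac P{RM}},\qquad\Psi=\frac\psi\ell,\qquad W=\frac{\omega_0PR\,w}\ell,\qquad d\tau=\frac{\omega_0}\ell\,dt .$$

For $\rho\ge\rho_\varepsilon$ we have $\ell\le\bar\ell$, where $\bar\ell\to0$ as $\rho_\varepsilon\to\infty$. For bounded $\Psi$, uniformly in $W>0$, (7) gives

$$
\dot\vartheta=\omega_0\frac\Psi W\big(1+O(\ell)\big),\qquad\frac{\dot\rho}\rho=-\omega_0\ell\,\frac RP\,\frac{\Psi^2}W\big(1+O(\ell)\big).\tag{14}
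$$

By (14) and the bound on $\rho\mu'/\mu$, the logarithmic $\tau$-derivatives of $P$, $R$ and $\ell$ are $O(\ell|\Psi|/W)$. Also $Z=1+O(\ell)$ and $(M-1)PRS^2=\Psi^2+O(\ell)$. Therefore, with the same uniformity,

$$
\frac{d\Psi}{d\tau}=1-\frac\Psi W\big(1+O(\ell)\big),\qquad\frac{dW}{d\tau}=b(1-\Psi^2)+O\big(\ell(1+W)\big).\tag{15}
$$

**Step 2.** *Entry into a compact set.* For all $\psi$, (7) and the inequality $|\sin\psi|\ge2|\psi|/\pi$ give $\dot w\le c_1-c_2\Psi^2$. Since $0<w\le\bar w$,

$$\int_{t_w}^{t_w+1}\Psi^2\,dt\le c_3 .$$

Fix $N\ge2$ with $N^2\ge2c_3$. Then $|\Psi|\le N$ during at least half of $[t_w,t_w+1]$.

We claim that $W\le4N$ at one of these times, if $\bar\ell$ is small. Otherwise, (15) gives $d\Psi/d\tau\ge\frac12$ whenever $|\Psi|\le N$. Each passage through this layer then goes from left to right and lasts a time of at most $4N\bar\ell/\omega_0$.

Fix $\psi_1\in(0,\pi/4)$ such that $Z>0$ for $0\le\psi\le\psi_1$. Between two passages, $\psi$ must cross $[\psi_1/2,\psi_1]$, where $\dot\psi\le\omega_0$. So there are at most $1+2\omega_0/\psi_1$ passages. Their total duration is $O(\bar\ell)<\frac12$, which is a contradiction and proves the claim.

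Suppose that $W<\frac18$ at the time just found. While $W\le\frac18$, (15) gives $d|\Psi|/d\tau\le-2$ for $\frac12\le|\Psi|\le N$, and $dW/d\tau\ge b/2$ for $|\Psi|\le\frac12$. By Theorem 1, $W$ remains positive. Hence $W$ reaches $\frac18$ within bounded $\tau$-time, while $|\Psi|\le N$.

In every case, $(\Psi,W)$ visits $[-N,N]\times[\frac18,4N]$ by the time $t_w+1+O(\bar\ell)$.

**Step 3.** *Stability of the limit system.* Consider (15) without the error terms, on $\mathbb R\times(0,\infty)$. While $\Psi\le0$,

$$\frac{d\Psi}{d\tau}\ge1,\qquad\frac{dW}{d\tau}\le b,\qquad\frac d{d\tau}\Big(\ln W-\frac b2\Psi^2\Big)=\frac bW-b\Psi>0 .$$

So the solution reaches $\Psi>0$ without leaving a compact set. On the positive quadrant, the function

$$V=b\Big(\frac{\Psi^2}2-\ln\Psi\Big)+W-\ln W$$

is proper, has its minimum at $(1,1)$, and satisfies

$$\frac{dV}{d\tau}=-b\,\frac{(\Psi-1)^2(\Psi+1)}\Psi .$$

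If $\Psi\equiv1$, then $W\equiv1$. By LaSalle's principle, $(1,1)$ is asymptotically stable and attracts all of $\mathbb R\times(0,\infty)$.

**Step 4.** *Return to the vehicle.* The converse Lyapunov theorem [14, Thm. 4.17] provides a smooth Lyapunov function for the limit system that is proper on $\mathbb R\times(0,\infty)$ and has a negative definite derivative. Choose a sublevel set containing the rectangle of Step 2. On it, the errors in (15) are $O(\bar\ell)$.

For small $\bar\ell$, the solution therefore enters any prescribed neighborhood of $(1,1)$ in bounded $\tau$-time, which is a time $O(\bar\ell)$. It stays there while $\rho\ge\rho_\varepsilon$. Since $\frac d{dt}\Phi=\sqrt M\,\dot\rho/\rho$ and $\ell\sqrt M=\sqrt{P/R}$, (14) gives (13). Integrating (13) over a time $2\pi/\omega_0$ proves the last assertion. ∎

**Remark 2.** Among centrally symmetric level curves, ellipses give the greatest progress per turn. Indeed, with $\mathcal K^\circ$ the polar body, the Cauchy–Schwarz and Blaschke–Santaló inequalities give

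$$\Omega^2\le\int_0^{2\pi}PR\,d\vartheta\int_0^{2\pi}P^{-2}\,d\vartheta=4\operatorname{area}(\mathcal K)\operatorname{area}(\mathcal K^\circ)\le4\pi^2,$$

with equality only for ellipses. This is a case of Lutwak's affine isoperimetric inequality [15].

**Remark 3.** Theorems 2 and 3 describe the average system. For each fixed initial state, Proposition 1 transfers the resulting statements about positions to (1) as $\omega\to\infty$. The arrival time converges as well. Indeed, the zeros of $F_e$ along (2) are simple when $x\ne x^*$, so $F(x(t))$ is strictly increasing.

## VI. Examples

We evaluate the formulas for the gains used in [1], namely $\alpha=2$, $\omega_0=1$ and $\omega_d=0.3$. The numbers come from the theorems and are not simulation results.

*Inverse-square field.* Let $F=F^*/(1+r^2)$ with $F^*>0$. Its Laplacian is positive for $r>1$, so the filter would escape at any frozen position outside the unit disc. Here $M_\infty=52/3$, and (8) gives

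$$\lambda=\frac{\sqrt{597}-3}{98}\approx0.219 .$$

In the far field, each turn divides the distance by about $3.95$, whatever the strength $F^*$. For most headings, $T\approx17.9\ln r_0$ to leading order. The averaged gradient seeker, which has $d\equiv1$, obeys $|\dot r|\le a|f'(r)|$ and needs a time of order at least $r_0^4/F^*$.

*Gaussian field.* Let $F=F^*\exp(-\rho^2/2)$, where $\rho^2=(x-x^*)^\top\Sigma^{-1}(x-x^*)$. Then $\mu=\rho^2$ and $\Omega=2\pi$. After warm-up, each turn in the far field reduces $\rho$ by asymptotically

$$\frac{2\pi}{\sqrt{1+a/\omega_d}}\approx3.02$$

standard deviations, for every covariance $\Sigma$. The distance beyond which this approximation is accurate may depend on $\Sigma$. For fixed $d_0$, the warm-up time $t_w\sim\rho_0^2/(2\omega_d)$ exceeds the duration of the spiral. It is bounded if $d_0$ is at least of order $1/g_0$.

## VII. Conclusion

The Newton source seeker does not need a concave map. When the level curves are positively curved, the vehicle's own motion keeps the Riccati filter finite. In the two classes of tails studied here, it also aligns the heading with the directions of concavity, which yields the spiral rate (8) and the centro-affine law (13).

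As in [1], the required dither frequency depends on the set of initial conditions, and we have not estimated it. Speed limits and measurement noise are not modeled. Theorem 1 leaves open convex level curves whose curvature vanishes somewhere, and its second part says nothing about typical initial conditions. The exact rate for power-law tails with noncircular level curves also remains open.

## Appendix

*Proof of Proposition 1.* For the paraboloid, (2) is the system obtained in [1] by the method of [5]. We give a direct argument for general $F$.

Put $\delta=\alpha\omega^{p-1}$, $\kappa=1/(\delta^2\omega)$ and $y=F(x)-\nu$. Both $\delta$ and $\kappa$ tend to zero, and (1) becomes

$$\dot x=u\,e,\qquad u=\delta\omega\Big[\cos\omega t+\alpha\kappa\frac yq\sin\omega t\Big],\qquad\dot q=-\omega_dq+\frac{8\omega_d}{\delta^2}\,y\cos2\omega t .$$

Suppose that $X=(x,q,\nu,\theta)$ stays in a compact subset of $\{q>0\}$ for a time of at most $T$. All estimates below are uniform under this condition. We have $\dot y=F_eu-hy=O(\delta\omega)$. Integration by parts gives

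$$
q\Big|_{t_1}^{t_2}=4\omega_d\kappa\,y\sin2\omega t\,\Big|_{t_1}^{t_2}-\omega_d\int_{t_1}^{t_2}\big(q+4\kappa\dot y\sin2\omega t\big)\,dt.\tag{16}
$$

Within one dither period, $X$ varies by $O(\delta+\kappa)$. Over exactly half a period, $\sin2\omega t$ returns to its value and $y$ changes by $O(\delta)$. By (16), $q$ then changes by only $O(\kappa\delta)$. The same bound holds for $\nu$ and $\theta$, while

$$x(t+\pi/\omega)-x(t)=-2\delta\sin(\omega t)\,e+O(\kappa\delta).$$

Let $\varphi(X)$ be $C^1$, and let $\zeta$ be continuous with $\zeta(\sigma+\pi)=-\zeta(\sigma)$. Shifting half of the integral by $\pi/\omega$, we obtain

$$
\begin{aligned}
\frac1\delta\int\varphi(X)\zeta(\omega t)\,dt
&=\frac1{2\delta}\int\big[\varphi(X(t))-\varphi(X(t+\tfrac\pi\omega))\big]\zeta(\omega t)\,dt+O\Big(\frac1{\delta\omega}\Big)\\
&=\int\varphi_e(X)\sin(\omega t)\,\zeta(\omega t)\,dt+o(1)\\
&=\langle\zeta\sin\rangle\int\varphi_e(X)\,dt+o(1).
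\end{aligned}\tag{17}
$$

Here $\varphi_e$ is the derivative in $x$ along $e$, and $\langle\cdot\rangle$ is the mean over a period. The last half-period is omitted from the integral of the difference.

In the equation for $x$, we have $\int\delta\omega\cos(\omega t)\,e\,dt=O(\delta)$. For the other term, (17) with $\varphi=\alpha ye/q$ and $\zeta=\sin$ gives $\int(a/q)F_e\,e\,dt+o(1)$.

In (16), the boundary term is $O(\kappa)$, and

$$\kappa\dot y=\frac{F_e}\delta\Big[\cos\omega t+\alpha\kappa\frac yq\sin\omega t\Big]+O(\kappa).$$

Apply (17) with $\varphi=F_e$ and $\zeta(\sigma)=\sin2\sigma\cos\sigma$, for which $\langle\zeta\sin\rangle=\frac14$. The first term thus contributes $-\omega_d\int F_{ee}\,dt+o(1)$ to (16). The second contributes $O(\kappa)$, by (17) with $\varphi=F_ey/q$ and $\zeta(\sigma)=\sin2\sigma\sin\sigma$.

So $X$ satisfies the integral form of (2) up to an error $o(1)$. Choose the compact set to be a neighborhood of the given solutions of (2). The vector field of (2) is Lipschitz there. Gronwall's inequality shows that, for large $\omega$, $X$ cannot leave this set before time $T$ and converges uniformly to the solution of (2). ∎

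*Proof of Proposition 2.* The position stays in $\mathcal D$, and by uniqueness it never equals $x^*$. By (3), $Q(t)\ge Q(0)\exp(-\omega_dt)$. Since $g$ is bounded, $q$ cannot reach zero. By (2), $q$ is bounded above. Hence the solution exists for all time.

Let $t=t_w+\bar t$ with $\bar t\ge0$; otherwise there is nothing to prove. All integrals below are over $[t_w,t]$. Since $g$ is nondecreasing in time and $U_{ee}\ge1$, (3) and (5) give

$$Q(t_w)\ge\tfrac12g_0^{1+b},\qquad Q(t)\le(1+\Lambda)\,g(t)^{1+b}.$$

Equation (3) also reads $\frac d{dt}\ln Q=bU_{ee}/w-\omega_d$. Therefore

$$
K:=\int\frac{U_{ee}}w\le a\bar t+\Big(1+\frac1b\Big)A+\frac{\ln(2+2\Lambda)}b.\tag{18}
$$

Next, $|\nabla U|^2\ge2U$ on $\mathcal D$. Indeed, along the gradient flow of $-U$, the function $|\nabla U|^2-2U$ is nonincreasing and tends to zero.

Write $\nabla U=|\nabla U|\,e(\vartheta-\pi/2)$ and $\psi=\theta-\vartheta$, so that $U_e=-|\nabla U|\sin\psi$. From $\dot U=-U_e^2/w$ we get $\int\sin^2\psi/w\le L$. Moreover,

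$$\dot\vartheta=\frac{\sin\psi}w\,e(\vartheta)^\top\nabla^2U\,e(\theta),\qquad|\dot\vartheta|\le\frac{|\sin\psi|}w\sqrt{\Lambda U_{ee}} .$$

The Cauchy–Schwarz inequality gives $\int|\dot\vartheta|\le\sqrt{\Lambda LK}$. Integrating the identity

$$\omega_0=2\omega_0\sin^2\psi+\frac d{dt}\frac{\sin2\psi}2+\dot\vartheta\cos2\psi,$$

we obtain

$$\omega_0\bar t\le2\omega_0\bar wL+1+\sqrt{\Lambda LK}.$$

Insert (18) and use $\sqrt{\Lambda La\bar t}\le\omega_0\bar t/2+a\Lambda L/(2\omega_0)$. This yields (6). ∎
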